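\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=24mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\Htwo}{\mathcal{H}_2}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\an}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\blockdiag}{blockdiag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}

\title{Exact Convex Synthesis of Anisotropic Suboptimal Controllers
and Its Sharp Order Threshold}
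\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with output-feedback attenuation of random disturbances
of bounded mean anisotropy in a stabilizable and detectable linear
discrete time invariant plant of order $n_x$. Tchaikovsky, Kurdyukov and
Timin showed that feasibility of a certain convex problem is sufficient
for a controller of order $n_x$ to keep the closed-loop anisotropic norm
below a given threshold. We prove that feasibility is also necessary for
any causal controller, however nonlinear, time varying or randomized, to
meet that threshold, provided the root mean square values of the state
and control grow sublinearly in time. Here the worst case is taken over
stationary Gaussian disturbances, possibly with harmonic components, and
initial states jointly Gaussian with them. Every feasible point yields a
linear controller of order $n_*=n_x-\max(d_u,d_y)$, where $d_u$ and $d_y$
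count the independent penalty-free controls and noise-free measurements.
No assumptions on ranks or invariant zeros are made. Thus, fixed-order
synthesis is exactly convex at all orders from $n_*$ upwards. This bound
is sharp: for every fixed rational mean anisotropy level and all fixed
$d_u$, $d_y$, synthesis at order $n_*-1$ is strongly NP-hard, even for
stable plants. The sublinear growth condition is sharp as well.
\end{abstract}

\section{Introduction}

A control system seldom meets the noise it was designed for. The $\Htwo$
(LQG) controller relies on the disturbance being white, whereas the
$\Hinf$ controller discards all statistical information about it. A number
of criteria have been placed between these two extremes, among them the
risk-sensitive cost, the $\Hinf$ entropy and the mixed $\Htwo/\Hinf$
objectives; see the survey~\cite{survey}.

The anisotropy-based theory, which originates from the work of
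I.G.\,Vladimirov and his coauthors~\cite{VKS1,VKS2,DVKS,VDK}, describes the
prior information by one number. This is an upper bound $a$ on the mean
anisotropy, the relative entropy rate of the disturbance with respect to
the nearest isotropic Gaussian white noise. The worst power gain under this
bound is called the $a$-anisotropic norm. The optimal linear controller was
characterized in~\cite{VKS2} by cross-coupled matrix equations, and a
parametrization of optimal controllers was given later in~\cite{Kustov}.

The suboptimal problem rests on an anisotropic version of the Bounded Real
Lemma, obtained in Riccati form in~\cite{KMT} and in terms of matrix
inequalities in~\cite{TKT0,TK}. Tchaikovsky, Kurdyukov and Timin~\cite{TKT}
combined it with the linearizing change of variables of~\cite{Gahinet,SGC}.
Their main output-feedback result~\cite[Theorem~2]{TKT} says that if a
certain convex problem is feasible, then a suboptimal controller of the full
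order $n_x$ exists. For lower orders they give nonconvex conditions, and
convex sufficient conditions for special plants. Later low-order designs
likewise use sufficient conditions~\cite{PID} or iterations on bilinearly
coupled linear matrix inequalities (LMIs)~\cite{SY}. These results do not
tell whether a nonlinear or time varying controller can succeed when the
convex problem is infeasible, nor how far the order can be lowered before
exact convex synthesis breaks down.

This paper answers both questions. Theorem~\ref{th:main} shows that the
convex problem of~\cite{TKT} decides solvability in the class of all causal
controllers with sublinear root mean square growth of the state and control,
for the disturbances and initial states specified in
Section~\ref{sec:statement}. It also turns every feasible point into a linear
controller of the order $n_*\leqslant n_x$ defined by~(\ref{eq:nstar}).
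Theorem~\ref{th:hard} shows that, for any fixed rational $a\geqslant0$,
removing one more state makes the problem strongly NP-hard. For $a=0$ this
covers $\Htwo$ synthesis at order $n_x-1$.

Several ingredients have predecessors. Necessity of the convex conditions
among \emph{linear time invariant} controllers is a routine consequence
of~\cite{KMT,TK,SGC}, and is proved below only for completeness. Order
reductions for singular plants are known in $\Hinf$ and mixed
control~\cite{SSC,XGF,GXF}; we carry the bound of~\cite{XGF} over to the
anisotropic norm by a direct construction. Optimality of linear policies has
been established for other descriptions of the uncertainty, namely relative
entropy constraints~\cite{PJD} and Wasserstein or other divergence
balls~\cite{TIKK,NKLF}. From that line of work we borrow the idea of a least
favourable Gaussian law. Our argument does not use Riccati equations for the
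plant, so it admits singular plants and zeros on the unit circle. Finally,
the hardness results of~\cite{BT,Lofberg} concern stabilization by static
feedback. In Theorem~\ref{th:hard} the plant is stable and the controller is
only one state short of an order at which the problem is convex, which calls
for a different reduction. It starts from the Motzkin--Straus
theorem~\cite{MS}, written as in~\cite{Nesterov} as a maximization of a sum of
squared quadratic forms.

Section~\ref{sec:statement} formulates the synthesis problems for linear and
for causal controllers. Section~\ref{sec:solution} solves them and proves the
hardness result. The examples of Section~\ref{sec:examples} show why the
restrictions in the causal problem are needed. Section~\ref{sec:conclusion}
sums up.

\subsection{Notation}

We write $M^\T$, $M^*$, $\rho(M)$ and $\overline{\sigma}(M)$ for the
transpose, conjugate transpose, spectral radius and largest singular value of
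a matrix, and put $|x|_M^2:=x^\T Mx$. A matrix is stable if $\rho(M)<1$. The
symbol $\succ$ is the positive definite order, and $\ast$ marks blocks
determined by symmetry. For a random vector, $\|x\|:=(\E|x|^2)^{1/2}$. A
causal system with real impulse response $(T_k)$ is identified with its
frequency response $T(\omega)=\sum_{k\geqslant0}T_k\e^{-ik\omega}$. Its
$\Htwo$ and $\Hinf$ norms are $\|T\|_2$ and $\|T\|_\infty$, and $TW$ is its
stationary response to a stationary sequence $W$. For an $(m\times m)$-matrix
function $S$, positive definite in the second formula,
$$
\langle S\rangle:=\frac1{2\pi m}\int_{-\pi}^{\pi}\tr S(\omega)\,d\omega,
\qquad
\Delta(S):=\exp\Big(\frac1{2\pi m}\int_{-\pi}^{\pi}\ln\det S(\omega)\,d\omega\Big).
$$

\section{Problem statement}\label{sec:statement}

Consider a linear discrete time invariant (LDTI) plant
\begin{equation}\label{eq:plant}
\begin{bmatrix}x_{k+1}\\ z_k\\ y_k\end{bmatrix}=
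\begin{bmatrix}A&B_w&B_u\\ C_z&D_{zw}&D_{zu}\\ C_y&D_{yw}&0\end{bmatrix}
\begin{bmatrix}x_k\\ w_k\\ u_k\end{bmatrix}
\end{equation}
with state $x_k\in\R^{n_x}$, disturbance $w_k\in\R^m$, control
$u_k\in\R^{m_u}$, controlled output $z_k\in\R^{p_z}$ and measurement
$y_k\in\R^{p_y}$. We assume only that $(A,B_u)$ is stabilizable and $(A,C_y)$
is detectable. Define
\begin{equation}\label{eq:nstar}
\begin{gathered}
d_u:=\rank\begin{bmatrix}B_u\\ D_{zu}\end{bmatrix}-\rank D_{zu},\qquad
d_y:=\rank\begin{bmatrix}C_y&D_{yw}\end{bmatrix}-\rank D_{yw},\\
n_*:=n_x-\max(d_u,d_y).
\end{gathered}
\end{equation}

The anisotropy of a square integrable random vector $\mathbf w\in\R^l$ with
differential entropy $\mathbf h(\mathbf w)$ and second moment matrix
$R=\E\mathbf w\mathbf w^\T$ is~\cite{VDK}
\begin{equation}\label{eq:aniso}
\mathbf A(\mathbf w):=\frac l2\ln\frac{2\pi\e\tr R}{l}-\mathbf h(\mathbf w)
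\geqslant-\frac12\ln\det\frac{lR}{\tr R}.
\end{equation}
The inequality is the maximum entropy property of Gaussian laws, and it is an
equality for a zero-mean Gaussian vector. The mean anisotropy of a stationary
sequence $W=(w_k)$ is the limit of $\mathbf A(\mathbf w_N)/N$, where
$\mathbf w_N:=(w_0,\dots,w_{N-1})$.

Fix a finite level $a\geqslant0$ and put $\theta:=\e^{-2a/m}$. Let $\cW_a$ be
the set of two-sided stationary zero-mean Gaussian sequences with
$\E|w_0|^2=m$ and mean anisotropy at most $a$. For the covariance matrices
$R_N$ of $\mathbf w_N$, the ratio $\det R_{N+1}/\det R_N$ is the determinant
of a prediction error covariance and does not increase with $N$. Hence the
bound on the mean anisotropy is equivalent to
\begin{equation}\label{eq:Wa}
\mathbf A(\mathbf w_N)=-\tfrac12\ln\det R_N\leqslant aN
\quad\mbox{for all }N\geqslant1.
\end{equation}
A sequence with spectral density $S$ belongs to $\cW_a$ if and only if
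$\langle S\rangle=1$ and $\Delta(S)\geqslant\theta$. These are the normalized
outputs of the shaping filters used in~\cite{DVKS,TKT}, and the
$a$-anisotropic norm of a stable system $T$ with $m$ inputs is given by
\begin{equation}\label{eq:norm}
\an{T}_a^2:=\sup\{\langle T^*TS\rangle:\ \langle S\rangle=1,\
\Delta(S)\geqslant\theta\}.
\end{equation}
In particular, $\an{T}_0^2=\|T\|_2^2/m$. For $a>0$ the set $\cW_a$ also
contains sequences whose spectrum has a singular part, such as white noise
plus a random harmonic.

An LDTI controller of order $n_\xi$, not necessarily minimal, has the form
\begin{equation}\label{eq:K}
\xi_{k+1}=A_c\xi_k+B_cy_k,\qquad u_k=C_c\xi_k+D_cy_k,\qquad \xi_k\in\R^{n_\xi}.
\end{equation}
The closed-loop system from $w$ to $z$ is denoted by $T$, its state by
$\chi=(x,\xi)$ and its realization by $(\cA,\cB,\cC,\cD)$. The controller is
stabilizing if $\rho(\cA)<1$. Let $\gamma_*$ be the infimum of $\an{T}_a$ over
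the stabilizing LDTI controllers of all orders.

\begin{problem}[\cite{TKT}]\label{pr:lti}
Given the plant, $a\geqslant0$, $\gamma>0$ and $n_\xi$, find a stabilizing
controller~(\ref{eq:K}) such that $\an{T}_a<\gamma$.
\end{problem}

A \emph{causal controller} $\kappa$ is any sequence of measurable laws
$u_k=\kappa_k(\vartheta,y_0,\dots,y_k)$, $k\geqslant0$, where the random
element $\vartheta$ is independent of $(x_0,W)$. A \emph{scenario} is a
jointly Gaussian pair $(x_0,W)$ with $W\in\cW_a$. Thus the initial state may
carry the effect of the disturbances that preceded time zero. We call $\kappa$
\emph{admissible} if in every scenario $u_k$ is square integrable and
\begin{equation}\label{eq:growth}
\|x_k\|+\|u_k\|=o(k),\qquad k\to\infty.
\end{equation}
Its worst-case gain $\Gamma_a(\kappa)$ is defined by
$$
\Gamma_a(\kappa)^2:=\sup_{(x_0,W)}\ \liminf_{N\to\infty}\
\frac1{mN}\sum_{k=0}^{N-1}\E|z_k|^2,
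$$
where the supremum is over all scenarios.

\begin{problem}\label{pr:causal}
Given the plant, $a\geqslant0$ and $\gamma>0$, find an admissible causal
controller such that $\Gamma_a(\kappa)<\gamma$.
\end{problem}

\section{Problem solution}\label{sec:solution}

We begin with the analysis criterion and the full-order design. Then we lower
the order and bound the performance of all causal controllers, which gives the
exact solvability criterion. The last subsection treats the orders below
$n_*$.

\subsection{Anisotropic norm bounded real lemma}

For a closed-loop realization, a scalar $\eta$ and a symmetric matrix $\Phi$,
put
$$
\cQ(\chi,w):=|\cA\chi+\cB w|_\Phi^2-|\chi|_\Phi^2+|\cC\chi+\cD w|^2-\eta|w|^2.
$$
We call $(\eta,\Psi,\Phi)$, with $\Psi\succ0$ and $\Phi\succ0$, a
\emph{certificate} for the threshold $\gamma$ if the quadratic forms
$\cQ(\chi,w)$ and $\cQ(0,w)+|w|_\Psi^2$ are negative definite and
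\begin{equation}\label{eq:cert}
\gamma_0^2:=\eta-\theta(\det\Psi)^{1/m}<\gamma^2.
\end{equation}
The next lemma collects, in the form needed here, facts that are essentially
contained in~\cite{VKS1,VDK,KMT,TK}.

\begin{lemma}\label{lem:brl}
A certificate exists if and only if $\rho(\cA)<1$ and $\an{T}_a<\gamma$. Given
a certificate, for $\chi_0=0$, every $N\geqslant1$ and every square integrable
input with $\mathbf A(\mathbf w_N)\leqslant aN$,
\begin{equation}\label{eq:finite}
\sum_{k=0}^{N-1}\E|z_k|^2\leqslant\gamma_0^2\sum_{k=0}^{N-1}\E|w_k|^2.
\end{equation}
Every stabilizing LDTI controller $K$, started at $\xi_0=0$, is admissible, and
\begin{equation}\label{eq:dual}
\Gamma_a(K)^2=\an{T}_a^2=\inf_{\eta>\|T\|_\infty^2}\varphi(\eta),\qquad
\varphi(\eta):=\eta-\theta\Delta(\eta I-T^*T).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: consequences of a certificate.} Negativity of $\cQ(\chi,0)$
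gives $\rho(\cA)<1$. Completing the square in $w$, we find a matrix $\Lambda$
such that $\cQ(\chi,w)\leqslant-|w-\Lambda\chi|_\Psi^2$. Summation along a
trajectory with $\chi_0=0$ yields
$$
\sum_{k<N}|z_k|^2\leqslant\eta|\mathbf w_N|^2-|\mathbf U\mathbf w_N|^2,
$$
where $\mathbf U$ is block lower triangular with diagonal blocks $\Psi^{1/2}$.
With $R=\E\mathbf w_N\mathbf w_N^\T$, the arithmetic-geometric mean inequality
and~(\ref{eq:aniso}) give
$$
\tr(\mathbf UR\mathbf U^\T)\geqslant mN(\det\Psi)^{1/m}(\det R)^{1/(mN)}
\geqslant\theta(\det\Psi)^{1/m}\tr R.
$$
This proves~(\ref{eq:finite}), which applies to all $W\in\cW_a$
by~(\ref{eq:Wa}). In a stable loop all second moments are bounded and the
effect of the initial state decays exponentially. So $K$ is admissible and
$\an{T}_a\leqslant\Gamma_a(K)\leqslant\gamma_0<\gamma$.

\emph{Step 2: if $\rho(\cA)<1$, then $\inf\varphi\leqslant\an{T}_a^2$.} For
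$a=0$ this holds because $\varphi(\eta)\to\langle T^*T\rangle$ as
$\eta\to\infty$. Let $a>0$. For $\eta>\nu:=\|T\|_\infty^2$ put
$$
\Omega_\eta:=\eta I-T^*T,\qquad
S_\eta:=\theta\Delta(\Omega_\eta)\Omega_\eta^{-1},\qquad
t_\eta:=\langle S_\eta\rangle.
$$
Then $\Delta(S_\eta)=\theta$ and
$\langle T^*TS_\eta\rangle=\eta t_\eta-\theta\Delta(\Omega_\eta)$. The
densities $S^{(j)}:=(I+T^*T)^j/\langle(I+T^*T)^j\rangle$ satisfy
$\langle T^*TS^{(j)}\rangle\to\nu$. If $t_\eta\leqslant1$, then
$S_\eta+(1-t_\eta)S^{(j)}$ is feasible in~(\ref{eq:norm}), whence
$$
\an{T}_a^2\geqslant\varphi(\eta)-(1-t_\eta)(\eta-\nu).
$$
Now $t_\eta$ is continuous and tends to $\theta<1$ as $\eta\to\infty$. Either
$t_\eta=1$ for some $\eta$, or $t_\eta<1$ throughout and we let
$\eta\downarrow\nu$. The claim follows in both cases.

\emph{Step 3: if $\rho(\cA)<1$ and $\varphi(\eta)<\gamma^2$, then a certificate
exists.} Let $T_\delta$ be the system with the extended output
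$(z,\delta\chi)$. For small $\delta>0$ we have $\|T_\delta\|_\infty^2<\eta$.
By the Riccati form of the ordinary Bounded Real Lemma~\cite[Ch.~21]{ZDG},
there are $\Phi\succeq0$, $\Psi_0\succ0$ and $\Lambda$ with
$\rho(\cA+\cB\Lambda)<1$ such that
$$
\cQ(\chi,w)+\delta^2|\chi|^2=-|w-\Lambda\chi|_{\Psi_0}^2
\quad\mbox{for all }\chi,w.
$$
Hence $\cQ$ is negative definite, and setting $w=0$ shows that $\Phi\succ0$.
In the frequency domain the identity reads
$\eta I-T_\delta^*T_\delta=U^*\Psi_0U$ with
$U=I-\Lambda(\e^{i\omega}I-\cA)^{-1}\cB$. As $\det U$ is the ratio of the
characteristic polynomials of two stable matrices, $\ln|\det U|$ has zero
mean. Therefore $(\det\Psi_0)^{1/m}=\Delta(\eta I-T_\delta^*T_\delta)$, which
tends to $\Delta(\eta I-T^*T)$ as $\delta\to0$. So
$(\eta,(1-\delta)\Psi_0,\Phi)$ is a certificate for small $\delta$.

Steps 3 and 1 give $\Gamma_a(K)^2\leqslant\inf\varphi$. Together with Step~2
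this proves all the assertions.
\end{proof}

\subsection{Full-order output-feedback controller}

For symmetric $(n_x\times n_x)$-matrices $\Pi_{11}$, $\Phi_{11}$ and matrices
$\hat A$, $\hat B$, $\hat C$, $\hat D$ of the dimensions of a full-order
controller, put
$$
\mathsf X:=\begin{bmatrix}\Pi_{11}&I\\ I&\Phi_{11}\end{bmatrix},
$$
$$
\left[\begin{array}{c|c}\mathsf A&\mathsf B\\\hline\mathsf C&\mathsf D\end{array}\right]:=
\left[\begin{array}{cc|c}
A\Pi_{11}+B_u\hat C&A+B_u\hat DC_y&B_w+B_u\hat DD_{yw}\\
\hat A&\Phi_{11}A+\hat BC_y&\Phi_{11}B_w+\hat BD_{yw}\\\hline
C_z\Pi_{11}+D_{zu}\hat C&C_z+D_{zu}\hat DC_y&D_{zw}+D_{zu}\hat DD_{yw}
\end{array}\right].
$$
The convex problem of~\cite[Theorem~2]{TKT} consists in finding these
matrices, $\eta$ and $\Psi$ such that
\begin{gather}
\Psi\succ0,\qquad \gamma^2<\eta<\gamma^2+\theta(\det\Psi)^{1/m},\label{eq:C1}\\
\begin{bmatrix}\Psi-\eta I&\ast&\ast\\ \mathsf B&-\mathsf X&\ast\\
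\mathsf D&0&-I\end{bmatrix}\prec0,\qquad
\begin{bmatrix}-\mathsf X&\ast&\ast&\ast\\ 0&-\eta I&\ast&\ast\\
\mathsf A&\mathsf B&-\mathsf X&\ast\\ \mathsf C&\mathsf D&0&-I\end{bmatrix}\prec0.
\label{eq:C2}
\end{gather}

\begin{lemma}\label{lem:full}
Every solution of~(\ref{eq:C1}), (\ref{eq:C2}) yields a controller of order
$n_x$ with a certificate $(\eta,\Psi,\Phi)$. Conversely, if an LDTI controller
of any order has a certificate, then~(\ref{eq:C1}), (\ref{eq:C2}) are feasible.
\end{lemma}

\begin{proof}
We follow~\cite{SGC,TKT}. For $\Phi\succ0$ and $\Pi=\Phi^{-1}$, partitioned as
$\chi=(x,\xi)$, the matrices
$$
\Pi_1:=\begin{bmatrix}\Pi_{11}&I\\ \Pi_{12}^\T&0\end{bmatrix},\qquad
\Phi_1:=\begin{bmatrix}I&\Phi_{11}\\ 0&\Phi_{12}^\T\end{bmatrix}
$$
satisfy $\Phi\Pi_1=\Phi_1$. The substitution
\begin{equation}\label{eq:subst}
\begin{gathered}
\hat D=D_c,\qquad \hat C=C_c\Pi_{12}^\T+D_cC_y\Pi_{11},\qquad
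\hat B=\Phi_{12}B_c+\Phi_{11}B_uD_c,\\
\hat A=\Phi_{12}(A_c\Pi_{12}^\T+B_cC_y\Pi_{11})+\Phi_{11}(A\Pi_{11}+B_u\hat C)
\end{gathered}
\end{equation}
gives
\begin{equation}\label{eq:congr}
(\mathsf X,\mathsf A,\mathsf B,\mathsf C,\mathsf D)=
(\Pi_1^\T\Phi\Pi_1,\ \Pi_1^\T\Phi\cA\Pi_1,\ \Pi_1^\T\Phi\cB,\ \cC\Pi_1,\ \cD).
\end{equation}
By Schur complements, the two negativity conditions of a certificate are the
LMIs~(\ref{eq:C2}) written for $(\Phi,\Phi\cA,\Phi\cB,\cC,\cD)$ in place of the
left-hand side of~(\ref{eq:congr}).

Given a solution, take $\Pi_{12}=I$ and $\Phi_{12}=I-\Phi_{11}\Pi_{11}$, which
is nonsingular because $\mathsf X\succ0$. Put
$\Phi:=\Phi_1\Pi_1^{-1}=\Pi_1^{-\T}\mathsf X\Pi_1^{-1}\succ0$ and
solve~(\ref{eq:subst}) for $D_c,C_c,B_c,A_c$ in turn. As $\Pi_1$ is
nonsingular, (\ref{eq:congr}) shows that $(\eta,\Psi,\Phi)$ is a certificate.

Given a certificate, append disconnected controller states with zero dynamics
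until $n_\xi\geqslant n_x$, and extend $\Phi$ by an identity block. All the
inequalities are strict, so a small perturbation gives $\Pi_{12}$ full row
rank. Then $\Pi_1$ has full column rank, and~(\ref{eq:congr})
implies~(\ref{eq:C2}). If $\eta\leqslant\gamma^2$, increase it to
$\gamma^2+\frac12\theta(\det\Psi)^{1/m}$. This preserves~(\ref{eq:C2}) and
ensures~(\ref{eq:C1}).
\end{proof}

\subsection{Reduced-order output-feedback controller}

A part of the controller state can be refreshed at each step from the
noise-free measurements, or passed to the plant through the penalty-free
controls. If this is done orthogonally with respect to $\Phi$, the certificate
survives.

\begin{lemma}\label{lem:reduce}
If a controller of order $n_x$ has a certificate $(\eta,\Psi,\Phi)$, then a
controller of order $n_*$ has a certificate with the same $\eta$ and $\Psi$.
\end{lemma}

\begin{proof}
We construct controllers of orders $n_x-d_y$ and $n_x-d_u$, with state $\zeta$.

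\emph{Order $n_x-d_y$.} Complete the square in $\xi$ and change the controller
coordinates so that
$$
|\chi|_\Phi^2=|x|_X^2+|\xi-Hx|^2,\qquad X\succ0.
$$
The subspace $\mathcal N:=\{x:C_yx\in\operatorname{im}D_{yw}\}$ has dimension
$n_x-d_y$. Choose $V$ with $n_x-d_y$ orthonormal columns whose span contains
$H\mathcal N$. The map $(x,w)\mapsto(I-VV^\T)Hx$ vanishes on the kernel of
$[\,C_y\ \ D_{yw}\,]$. Hence there is $J$ with $JC_y=(I-VV^\T)H$ and
$JD_{yw}=0$. Define the new controller by
\begin{equation}\label{eq:Ky}
\zeta_{k+1}=V^\T\big(A_c(V\zeta_k+Jy_k)+B_cy_k\big),\qquad
u_k=C_c(V\zeta_k+Jy_k)+D_cy_k,
\end{equation}
and put
$$
\iota(x,\zeta):=(x,V\zeta+JC_yx),\qquad
|(x,\zeta)|_{\Phi'}^2:=|\iota(x,\zeta)|_\Phi^2=|x|_X^2+|\zeta-V^\T Hx|^2.
$$
Let the old loop pass from $\iota(x,\zeta)$ to $(x^+,\xi^+)$ under an input
$w$. From $(x,\zeta)$ the new loop produces the same $u$ and $z$, and passes to
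$(x^+,V^\T\xi^+)$. The squared $\Phi'$-norm of this state is
$$
|x^+|_X^2+|V^\T(\xi^+-Hx^+)|^2\leqslant|(x^+,\xi^+)|_\Phi^2.
$$

\emph{Order $n_x-d_u$.} This time complete the square in $x$, so that, with new
$X\succ0$, $H$ and new controller coordinates,
$$
|\chi|_\Phi^2=|x-H\xi|_X^2+|\xi|^2.
$$
The subspace $B_u\ker D_{zu}$ has dimension $d_u$, so its preimage under the
square matrix $H$ has dimension at least $d_u$. Choose $V$ with $n_x-d_u$
orthonormal columns such that $\ker V^\T$ lies in this preimage. Then there is
$J$ with $B_uJ=-H(I-VV^\T)$ and $D_{zu}J=0$. Define
\begin{equation}\label{eq:Ku}
\zeta_{k+1}=V^\T(A_cV\zeta_k+B_cy_k),\qquad
u_k=(C_c+JA_c)V\zeta_k+(D_c+JB_c)y_k,
\end{equation}
and put
$$
\iota(x,\zeta):=(x,V\zeta),\qquad
|(x,\zeta)|_{\Phi'}^2:=|\iota(x,\zeta)|_\Phi^2=|x-HV\zeta|_X^2+|\zeta|^2.
$$
In the same one-step comparison, the control changes by $J\xi^+$ and $z$ does
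not change. The new loop passes to $(x^+-H(I-VV^\T)\xi^+,V^\T\xi^+)$, whose
squared $\Phi'$-norm is
$$
|x^+-H\xi^+|_X^2+|V^\T\xi^+|^2\leqslant|(x^+,\xi^+)|_\Phi^2.
$$

In both cases $\iota$ is linear and injective, and the quadratic form of the
new loop satisfies $\cQ'(\chi',w)\leqslant\cQ(\iota\chi',w)$. So
$(\eta,\Psi,\Phi')$ is a certificate.
\end{proof}

\subsection{Arbitrary causal controller: exact solvability criterion}

We now show that a single scenario limits the performance of all causal
controllers.

\begin{lemma}\label{lem:lower}
There are a scenario $(x_0,W)$ and a constant $c_0$, depending only on the
plant and $a$, such that for every causal controller with square integrable
$u_k$ and every $N\geqslant1$,
\begin{equation}\label{eq:lower}
\sum_{k=0}^{N-1}\E|z_k|^2\geqslant mN\gamma_*^2
-c_0\Big(1+\max_{k<N}\big(\|x_k\|+\|u_k\|\big)\Big).
\end{equation}
\end{lemma}

\begin{proof}
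\emph{Step 1: observer coordinates.} Choose $F$ and $L$ such that
$A_F:=A+B_uF$ and $A_L:=A+LC_y$ are stable. As in the Youla
parametrization~\cite{ZDG}, attach to any controller the auxiliary signals
$$
\hat x_{k+1}=A\hat x_k+B_uu_k-Lr_k,\quad \hat x_0=0,\quad
r_k:=y_k-C_y\hat x_k,\quad v_k:=u_k-F\hat x_k.
$$
With $e_k:=x_k-\hat x_k$ and $B_L:=B_w+LD_{yw}$, we have
\begin{equation}\label{eq:youla}
\begin{aligned}
e_{k+1}&=A_Le_k+B_Lw_k,\qquad r_k=C_ye_k+D_{yw}w_k,\\
x_{k+1}&=A_Fx_k+B_u(v_k-Fe_k)+B_ww_k,\\
z_k&=(C_z+D_{zu}F)x_k+D_{zu}(v_k-Fe_k)+D_{zw}w_k.
\end{aligned}
\end{equation}
Let $T_1$, $T_2$, $T_3$ be the stable systems from $w$ to $z$, from $v$ to $z$
and from $w$ to $r$ defined by~(\ref{eq:youla}). For any causal system $Q$ with
finite impulse response, the law $v=Qr$ is a stabilizing LDTI controller with
closed loop $T_Q=T_1+T_2QT_3$. Thus $\an{T_Q}_a\geqslant\gamma_*$.

\emph{Step 2: the scenario.} The spectral measures $\mu$ of the sequences in
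$\cW_a$ are the positive semidefinite matrix measures on the circle that have
real Fourier coefficients, have total trace $m$, and satisfy~(\ref{eq:Wa}).
They form a weak-$*$ compact set, which is convex because $\ln\det$ is concave.
The function
$$
\phi(Q,\mu):=\E|(T_QW)_0|^2=\int\tr(T_Q^*T_Q\,d\mu)
$$
is convex in $Q$, and affine and continuous in $\mu$. For such a function on
the product of a convex set and a compact convex set, Ky Fan's minimax
theorem~\cite{Fan} gives
$$
\max_\mu\inf_Q\phi(Q,\mu)=\inf_Q\max_\mu\phi(Q,\mu)\geqslant m\gamma_*^2.
$$
Let $W$ have a maximizing spectral measure, and put
$x_0:=\sum_{j\geqslant0}A_L^jB_Lw_{-1-j}$. Then, whatever the controller, $e_k$
is stationary and $r_k=(T_3W)_k$ for $k\geqslant0$. We extend $r_k$ to negative
$k$ by the same formula.

\emph{Step 3: a multiplier.} Let $z_0^\circ$ be the element of least norm in
the mean square closure of the affine set of all $(T_QW)_0$, and let
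$z_k^\circ$ be its time shifts. They have zero mean and are jointly Gaussian
and jointly stationary with $W$. By the projection theorem,
\begin{equation}\label{eq:orth}
\E(z_0^\circ)^\T(T_2QT_3W)_0=0\ \mbox{ for all }Q,\qquad
\E(z_0^\circ)^\T(T_1W)_0=\|z_0^\circ\|^2\geqslant m\gamma_*^2.
\end{equation}
Let $(\Theta_i)$ be the exponentially decaying impulse response of $T_2$, and
put
$$
\lambda_k:=\sum_{i\geqslant0}\Theta_i^\T z_{k+i}^\circ.
$$
Take for $Q$ an arbitrary matrix $Q_0$ times a delay of $j\geqslant0$ steps. By
stationarity, the first relation in~(\ref{eq:orth}) becomes
$\E\lambda_k^\T Q_0r_{k-j}=0$. So $\lambda_k$ is uncorrelated with
$r_0,\dots,r_k$. These vectors are jointly Gaussian and independent of
$\vartheta$, hence $\lambda_k$ is independent of $(\vartheta,r_0,\dots,r_k)$.
On the other hand, since $y_k=r_k+C_y\hat x_k$, induction shows that $v_k$ is a
function of $(\vartheta,r_0,\dots,r_k)$. Therefore
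\begin{equation}\label{eq:indep}
\E v_k^\T\lambda_k=0,\qquad k\geqslant0.
\end{equation}

\emph{Step 4: the estimate.} By~(\ref{eq:youla}),
$z_k=(T_1W)_k+\sum_{j=0}^k\Theta_{k-j}v_j+\tau_k$, where the transient $\tau_k$
does not depend on the controller and $\|\tau_k\|$ decays exponentially.
Using~(\ref{eq:orth}) and~(\ref{eq:indep}), we get
$$
\sum_{k<N}\E z_k^\T z_k^\circ=N\|z_0^\circ\|^2
-\sum_{j<N}\ \sum_{i\geqslant N-j}\E v_j^\T\Theta_i^\T z_{j+i}^\circ
+\sum_{k<N}\E\tau_k^\T z_k^\circ.
$$
The last sum is bounded uniformly in $N$. The modulus of the double sum is at
most
$$
\|z_0^\circ\|\max_{j<N}\|v_j\|\sum_{i\geqslant1}i\,\overline{\sigma}(\Theta_i).
$$
Here $v_j=u_j-Fx_j+Fe_j$, and $\|e_j\|$ is constant. The inequality
$|z_k|^2\geqslant2z_k^\T z_k^\circ-|z_k^\circ|^2$ now gives~(\ref{eq:lower}).
\end{proof}

\begin{theorem}\label{th:main}
Let the plant~(\ref{eq:plant}) be stabilizable and detectable, and let
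$a\geqslant0$, $\gamma>0$. The following statements are equivalent:
\begin{itemize}
\item[(i)] the convex problem~(\ref{eq:C1}), (\ref{eq:C2}) is feasible;
\item[(ii)] Problem~\ref{pr:lti} has a solution of order
$n_*=n_x-\max(d_u,d_y)$;
\item[(iii)] Problem~\ref{pr:causal} has a solution.
\end{itemize}
A controller in (ii) is obtained from any feasible point by~(\ref{eq:subst})
followed by~(\ref{eq:Ky}) or~(\ref{eq:Ku}). From the zero initial state it
ensures~(\ref{eq:finite}), with $\gamma_0<\gamma$, on every horizon $N$ and for
every square integrable disturbance with $\mathbf A(\mathbf w_N)\leqslant aN$,
which need not be Gaussian, stationary or centred.
\end{theorem}

\begin{proof}
If (i) holds, Lemmas~\ref{lem:full} and~\ref{lem:reduce} give a controller of
order $n_*$ with a certificate. Lemma~\ref{lem:brl} then gives (ii)
and~(\ref{eq:finite}). By~(\ref{eq:dual}), (ii) implies (iii). Let $\kappa$
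solve Problem~\ref{pr:causal}. By~(\ref{eq:growth}) the last term
in~(\ref{eq:lower}) is $o(N)$, so $\gamma_*\leqslant\Gamma_a(\kappa)<\gamma$.
Hence some stabilizing LDTI controller has $\an{T}_a<\gamma$. It has a
certificate by Lemma~\ref{lem:brl}, and (i) follows from Lemma~\ref{lem:full}.
\end{proof}

\begin{corollary}\label{cor:opt}
The infimum of $\gamma^2$ subject to~(\ref{eq:C1}), (\ref{eq:C2}), which is a
convex optimization problem, equals $\gamma_*^2$. Moreover, $\gamma_*$ is the
infimum of $\Gamma_a$ over all admissible causal controllers, and of
$\an{T}_a$ over the stabilizing LDTI controllers of any given order
$n_\xi\geqslant n_*$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} for each $\gamma$. The order can be raised by
appending disconnected stable states.
\end{proof}

\begin{remark}
If $y_k=x_k$, then $n_*=0$, so no admissible causal controller improves on the
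infimum over static state feedbacks. In the singular control problem
($D_{zu}=0$, $\rank B_u=m_u$) we have $n_*\leqslant n_x-m_u$, and in the
singular filtering problem ($D_{yw}=0$, $\rank C_y=p_y$) we have
$n_*\leqslant n_x-p_y$. From these orders upwards, Theorem~\ref{th:main}
replaces the sufficient fixed-order conditions of~\cite[Section~3.6]{TKT} by
exact ones.
\end{remark}

\subsection{Controller of lower order: NP-hardness}

The range of orders in Corollary~\ref{cor:opt} cannot be extended.

\begin{theorem}\label{th:hard}
Fix a rational $a\geqslant0$ and integers $d_u,d_y\geqslant0$, $j\geqslant1$.
Given a rational $\gamma>0$ and a plant with rational matrices and these
indices~(\ref{eq:nstar}), it is strongly NP-hard to decide whether
Problem~\ref{pr:lti} has a solution of order $n_*-j$. This holds even if $A$ is
nilpotent and $p_z=m$.
\end{theorem}

We use a plant in which the controller has to reproduce an $n$-dimensional
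state very accurately. With $n-1$ states it can do so only by steering the
plant state close to a hyperplane, and the choice of the cheapest hyperplane
encodes the clique number of a graph.

Take a graph with $p$ vertices, $q\geqslant1$ edges and clique number
$\varkappa$. By adding an isolated vertex we may assume that $p$ is even. For
the $i$-th edge $\{\alpha,\beta\}$, let $Y_i$ be the orthogonal
$(p\times p)$-matrix that swaps the coordinates $\alpha,\beta$ and acts as
$\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ on consecutive
pairs of the remaining coordinates. Then $v^\T Y_iv=2v_\alpha v_\beta$. The
Motzkin--Straus theorem~\cite{MS} states that the maximum of
$\sum\pi_\alpha\pi_\beta$, summed over the edges, over all probability vectors
$\pi$ is $\frac12(1-1/\varkappa)$. Hence
$$
\max_{|v|=1}\sum_{i=1}^q(v^\T Y_iv)^2=2-2/\varkappa.
$$

Put $n:=p(q+1)$ and split the vectors of $\R^n$ into $q+1$ blocks of size $p$.
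For a unit vector $v\in\R^p$ and $g=(g_1,\dots,g_q,0)\in\R^n$, define
$$
c(v,g):=\sum_{i=1}^q\Big(|g_i|^2+
\big|g_i+\sqrt{i(i+1)}\,Y_i^\T v\big|^2_{iI-vv^\T}\Big).
$$
For $\Sigma\succeq0$, the minimum of $|g_i|^2+|g_i+b|_\Sigma^2$ equals
$|b|^2-|b|^2_{(I+\Sigma)^{-1}}$ and is attained with $|g_i|\leqslant|b|$. Since
$$
\big((i+1)I-vv^\T\big)^{-1}=\frac{I}{i+1}+\frac{vv^\T}{i(i+1)},
$$
the minimum of the $i$-th summand over $g_i$ is $i^2-(v^\T Y_iv)^2$. Thus
\begin{equation}\label{eq:cstar}
c_*:=\min_{v,g}c(v,g)=\sum_{i=1}^qi^2-2+\frac2\varkappa.
\end{equation}

Let $A_0\in\R^{n\times n}$ have $I_p$ on the first block subdiagonal and zeros
elsewhere, and let $B_0:=[\,I_p\ 0\ \cdots\ 0\,]^\T$. For a small $\eps>0$ with
$1/\eps$ an integer, put $M:=[\,t_1Y_1\ \cdots\ t_qY_q\ \ 0\,]$, where $t_i$ is
$\sqrt{i(i+1)}$ rounded down to a multiple of $\eps$. Let $d:=\max(d_u,d_y)$,
and let $E_u$, $E_y$ consist of the first $d_u$, respectively $d_y$, columns of
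$I_d$. Consider the plant
\begin{equation}\label{eq:P0}
\begin{gathered}
x_{k+1}=A_0x_k+w_k+B_0u_k,\qquad x'_{k+1}=w'_k+E_uu'_k,\qquad
y_k=(w_k,\ E_y^\T x'_k),\\
z_k=\big(u_k-\eps Mx_k,\ \ \eps^{-5}(x_k-\tilde u_k),\ \ \eps^2x'_k\big)
\end{gathered}
\end{equation}
with state $(x,x')\in\R^n\times\R^d$, control
$(u,\tilde u,u')\in\R^p\times\R^n\times\R^{d_u}$ and disturbance
$(w,w',w'')\in\R^n\times\R^d\times\R^p$. The unused input $w''$ equalizes the
numbers of disturbances and controlled outputs. The state matrix is nilpotent,
the indices~(\ref{eq:nstar}) are the prescribed $d_u,d_y$, and $n_*=n$. The
primed part serves only to produce these indices and is absent when $d=0$. Let
$T_0$ denote the closed-loop system.

In the rest of this subsection, $O(t)$ is a quantity whose norm (root mean
square norm, if it is random) is at most $t$ times a fixed polynomial in $n$.
The estimates hold whenever $1/\eps$ exceeds another fixed polynomial in $n$.
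Both polynomials depend on $d$ only, and in particular not on the controller.

\begin{lemma}\label{lem:h2}
Every stabilizing controller of order $n-1$ for the plant~(\ref{eq:P0})
satisfies $\|T_0\|_2^2\geqslant1+\eps^2c_*-O(\eps^3)$. One such controller
satisfies $\|T_0\|_2^2\leqslant1+\eps^2c_*+O(\eps^3)$ and
$\|T_0\|_\infty\leqslant2$.
\end{lemma}

\begin{proof}
Drive the loop by standard white noise in the stationary regime, so that
$\|T_0\|_2=\|z_k\|$. Put $f_k:=u_k-\eps Mx_k$. For the lower bound we may
assume that
\begin{equation}\label{eq:apriori}
\|z_k\|^2\leqslant1+\eps^2c_*\leqslant2.
\end{equation}

\emph{Step 1: the hyperplane.} Write
$\tilde u_k=\tilde C\xi_k+\tilde Dw_k+\tilde D'E_y^\T x'_k$. Since $\tilde C$
has $n-1$ columns, $\ell^\T\tilde C=0$ for some unit vector
$\ell=(\ell_1,\dots,\ell_{q+1})$. The vectors $x_k$, $\xi_k$, $u'_{k-1}$ are
independent of $(w_k,w'_{k-1})$. So $x_k-\tilde u_k$ is a sum of three
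uncorrelated terms, two of which are $-\tilde Dw_k$ and
$-\tilde D'E_y^\T w'_{k-1}$. By~(\ref{eq:apriori}),
$x_k-\tilde u_k=O(\eps^5)$ and $x'_k=O(\eps^{-2})$. Consequently,
$\tilde D$ and $\tilde D'$ are $O(\eps^5)$, and
$$
\ell^\T x_k=\ell^\T(x_k-\tilde u_k)+\ell^\T\tilde Dw_k
+\ell^\T\tilde D'E_y^\T x'_k=O(\eps^3).
$$

\emph{Step 2: the cost of staying near it.} Put
$$
g:=\eps^{-1}A_0^\T\ell=\eps^{-1}(\ell_2,\dots,\ell_{q+1},0),\qquad
h:=\eps(g+M^\T\ell_1).
$$
The state equation gives $\ell^\T x_{k+1}=h^\T x_k+\ell^\T w_k+\ell_1^\T f_k$.
As $w_k$ is independent of $x_k$ and $\|f_k\|^2\leqslant2$, Step~1 implies
\begin{equation}\label{eq:l1f}
\ell_1^\T f_k=-\ell^\T w_k-h^\T x_k+O(\eps^3),\qquad
\|\ell_1^\T f_k\|^2=1+\|h^\T x_k\|^2+O(\eps^3).
\end{equation}
In particular $\ell_1\neq0$. Put $v:=\ell_1/|\ell_1|$. From
$|\ell_1|^2=1-\eps^2|g|^2$ we get $\eps|g|\leqslant1$ and
$\|v^\T f_k\|^2\geqslant(1+\eps^2|g|^2)\|\ell_1^\T f_k\|^2$. Therefore
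\begin{equation}\label{eq:cost}
\|z_k\|^2\geqslant\|f_k\|^2\geqslant
1+\eps^2|g|^2+\|h^\T x_k\|^2+\|(I-vv^\T)f_k\|^2-O(\eps^3).
\end{equation}
By~(\ref{eq:apriori}), each of the three middle terms on the right is
$O(\eps^2)$. So $g=O(1)$, $\ell_1=v+O(\eps^2)$ and $\ell=B_0v+O(\eps)$. With
the first relation in~(\ref{eq:l1f}), we arrive at
\begin{equation}\label{eq:first}
g=O(1),\qquad h=\eps(g+M^\T v)+O(\eps^3),\qquad
f_k=-vv^\T B_0^\T w_k+O(\eps).
\end{equation}

\emph{Step 3: the state covariance.} Since $A_0^{q+1}=0$,
$$
x_k=\sum_{i=0}^qA_0^i\big(w_{k-1-i}+B_0f_{k-1-i}+\eps B_0Mx_{k-1-i}\big).
$$
For $\eps(q+1)\overline{\sigma}(M)\leqslant1/2$, taking norms gives $x_k=O(1)$.
Then~(\ref{eq:first}) gives
$x_k=\sum_{i=0}^qA_0^i(I-B_0vv^\T B_0^\T)w_{k-1-i}+O(\eps)$, so that
$$
\E x_kx_k^\T=\blockdiag\big(I-vv^\T,\ 2I-vv^\T,\ \dots,\ (q+1)I-vv^\T\big)+O(\eps).
$$
Together with~(\ref{eq:first}) and the definition of $M$, this yields
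\begin{equation}\label{eq:second}
\eps^2|g|^2+\|h^\T x_k\|^2=\eps^2c(v,g)+O(\eps^3).
\end{equation}
The lower bound follows from~(\ref{eq:cost}) and~(\ref{eq:second}).

\emph{Step 4: a matching controller.} Now let $(v,g)$ minimize $c$, so that
$g=O(1)$. Put $\ell:=(v,\eps g_1,\dots,\eps g_q)$ and $h:=\eps(g+M^\T v)$.
Consider the controller
$$
u_k=\eps M\xi_k-v(h^\T\xi_k+\ell^\T w_k),\quad
\xi_{k+1}=A_0\xi_k+w_k+B_0u_k,\quad \tilde u_k=\xi_k,\quad u'_k=0.
$$
We have $\ell^\T\xi_{k+1}=0$ identically, so we can restrict its state to
$\ell^\perp$ and obtain order $n-1$. Before the restriction, its state matrix
is $A_0+O(\eps)$. The first $q$ powers of this matrix are $O(1)$ and the
$(q+1)$-th is $O(\eps)$. So it is stable, and the sum of the norms of all its
powers is $O(1)$. The controller reads only $w_k$, hence the loop is stable. The
difference $x_k-\xi_k$ evolves by $A_0$ and vanishes in the stationary regime.
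Thus
$$
z_k=(f_k,\ 0,\ \eps^2w'_{k-1}),\qquad f_k=-v(h^\T x_k+\ell^\T w_k).
$$
It follows that $\|T_0\|_\infty\leqslant1+O(\eps)\leqslant2$, that
$\|T_0\|_2^2=1+\eps^2|g|^2+\|h^\T x_k\|^2+d\eps^4$, and that~(\ref{eq:first})
holds. Step~3 therefore applies, and~(\ref{eq:second}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
It suffices to treat $j=1$. Indeed, appending $j-1$ disconnected plant states
with zero dynamics raises $n_*$ by $j-1$ and changes nothing else.

Add to the plant~(\ref{eq:P0}) an unmeasured scalar disturbance $w^0_k$, and
replace its controlled output by $(w^0_k,\eps^2z_k)$. The indices and the
stabilizing controllers remain the same, $p_z=m=n+d+p+1$, and
$T=\blockdiag(1,\eps^2T_0)$. Let $s_1\geqslant1\geqslant s_2>0$ be determined by
$$
s_1+(m-1)s_2=m,\qquad s_1s_2^{m-1}=\e^{-2a}.
$$
Note that $s_2\geqslant\e^{-2a}/m$. We claim that
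\begin{equation}\label{eq:sandwich}
s_1+s_2\eps^4\|T_0\|_2^2\ \leqslant\ m\an{T}_a^2\ \leqslant\
s_1+\frac{s_2\eps^4\|T_0\|_2^2}{1-4\eps^4},
\end{equation}
where the upper bound requires $\|T_0\|_\infty\leqslant2$. The lower bound is
obtained by taking $S=\blockdiag(s_1,s_2I)$ in~(\ref{eq:norm}), and it is an
equality if $a=0$. For $a>0$ take $\eta=s_1/(s_1-s_2)>1=\|T\|_\infty^2$. Then
$s_1(\eta-1)=s_2\eta$ and $m\eta(1-s_2)=s_1$. Using
$\ln(1-t)\geqslant-t/(1-t)$ and $\e^{-t}\geqslant1-t$, we get
\begin{align*}
\theta\Delta(\eta I-T^*T)&=s_2\eta\exp\Big(\frac1{2\pi m}\int_{-\pi}^{\pi}
\ln\det\big(I-\eps^4\eta^{-1}T_0^*T_0\big)\,d\omega\Big)\\
&\geqslant s_2\eta-\frac{s_2\eps^4\|T_0\|_2^2}{m(1-4\eps^4)}.
\end{align*}
Now~(\ref{eq:dual}) gives the upper bound.

By Lemma~\ref{lem:h2} and~(\ref{eq:sandwich}), the infimum $\gamma_-$ of
$\an{T}_a$ over the stabilizing controllers of order $n_*-1$ satisfies
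\begin{equation}\label{eq:value}
m\gamma_-^2=s_1+s_2\eps^4+s_2\eps^6\big(c_*+O(\eps)\big).
\end{equation}
It is NP-hard to decide whether $\varkappa\geqslant k_0$ for a given integer
$2\leqslant k_0\leqslant p$. Put $c_1:=\sum_{i=1}^qi^2-2+2/k_0$.
By~(\ref{eq:cstar}), $c_*\leqslant c_1$ if $\varkappa\geqslant k_0$, and
$c_*\geqslant c_1+2/p^2$ otherwise. Take for $1/\eps$ a fixed polynomial in $n$
so large that the term $O(\eps)$ in~(\ref{eq:value}) is at most $1/(4p^2)$ in
modulus. Take a rational $\gamma>0$ with
$$
\big|m\gamma^2-s_1-s_2\eps^4-s_2\eps^6(c_1+p^{-2})\big|
\leqslant\frac{s_2\eps^6}{4p^2}.
$$
Then $\gamma_-<\gamma$, that is, Problem~\ref{pr:lti} is solvable at order
$n_*-1$, if and only if $\varkappa\geqslant k_0$.

It remains to check that $\gamma$ can be computed. For $a=0$ we have
$s_1=s_2=1$. For $a>0$, the number $s_2$ is the root of $\psi(s)=-2a$, where
$\psi(s):=\ln(m-(m-1)s)+(m-1)\ln s$ is increasing and concave on $(0,1]$ with
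$\psi(1)=0$. Concavity gives $|\psi(s)+2a|\geqslant2a|s-s_2|$, so bisection
finds $s_2$ to any inverse polynomial accuracy in polynomial time. The tolerance
for $\gamma$ is inverse polynomial in $n$. Thus $\gamma$ and all entries of the
plant are computable in polynomial time and have polynomially bounded numerators
and denominators, which proves strong NP-hardness.
\end{proof}

\begin{remark}
The same plants show, without any complexity assumption, that $n_*$ cannot be
replaced by $n_*-1$ in Theorem~\ref{th:main}. The controller of Step~4 with
$u_k=\eps M\xi_k$ and unrestricted state is stabilizing and has order $n_*$. It
gives $\|T_0\|_2^2=d\eps^4$ and $\|T_0\|_\infty\leqslant\eps^2$, so
$\gamma_*<\gamma_-$ by~(\ref{eq:sandwich}) and~(\ref{eq:value}).
\end{remark}

\begin{remark}
If $d_u=0$ or $d_y=0$, the control does not affect the measurement
in~(\ref{eq:P0}). So hardness occurs already in the class of plants for which
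\cite[Theorem~3]{TKT} makes the static design convex.
\end{remark}

\section{Examples}\label{sec:examples}

Two scalar plants show that the equivalence in Theorem~\ref{th:main} fails
under natural relaxations of Problem~\ref{pr:causal}.

\subsection{Zero on the unit circle}

Let $a>0$ and
$$
x_{k+1}=u_k,\qquad z_k=w_k+u_k-x_k,\qquad y_k=w_k.
$$
Every stabilizing LDTI controller gives $T(\omega)=1$ at $\omega=0$. Since
$\varphi(\eta)\geqslant(1-\theta)\eta$, formula~(\ref{eq:dual}) shows that
$\gamma_*^2\geqslant1-\theta>0$. However, the integrator
$u_k=-(y_0+\dots+y_k)$ gives $z_k=0$ for all $k\geqslant1$, while
$\|u_k\|\leqslant k+1$. So $o(k)$ cannot be replaced by $O(k)$
in~(\ref{eq:growth}). If $W$ has a spectral density, then $\|u_k\|=o(k)$ by the
mean ergodic theorem. So the sequences with harmonic components cannot be
removed from $\cW_a$ either, although by~(\ref{eq:dual}) they make no difference
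for stabilizing LDTI controllers.

\subsection{Nonminimum phase measurement}

Let $a\geqslant0$ and
$$
x_{k+1}=w_k,\qquad z_k=w_k+u_k,\qquad y_k=w_k-2x_k.
$$
The system from $w$ to $y$ has a zero at the point $2$. Hence, for every
stabilizing LDTI controller, the closed-loop impulse response satisfies
$\sum_k2^{-k}T_k=1$. By the Cauchy--Schwarz inequality,
$\an{T}_a^2\geqslant\|T\|_2^2\geqslant3/4$. If $x_0=0$ were known, the law
$u_k=2u_{k-1}-y_k$, $u_{-1}=0$, would give $u_k=-w_k$ and $z_k=0$. So the
scenarios cannot be restricted to the zero initial state.

\section{Conclusion}\label{sec:conclusion}

For a stabilizable and detectable plant, the convex conditions of~\cite{TKT}
describe exactly the attenuation levels that admissible causal controllers can
guarantee against Gaussian scenarios of bounded mean anisotropy. Every level
above the infimum is achieved by a linear controller of order
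$n_*=n_x-\max(d_u,d_y)$, which is obtained from a feasible point by linear
algebra and retains its guarantee on finite horizons for non-Gaussian
disturbances. At order $n_*-1$ the synthesis problem is strongly NP-hard for
every fixed rational mean anisotropy level and all fixed $d_u$, $d_y$. Unless
$\mathrm P=\mathrm{NP}$, no exact solvability criterion that can be checked in
polynomial time reaches that order for all plants.

\end{document}
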